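# A short proof of the optimality system for an elliptic control problem with a supremum-norm functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the optimality conditions of Grund and Rösch for Neumann boundary control of $-\Delta y+y=0$ with a supremum-norm functional, pointwise control and state constraints, and a Slater condition. One separation argument in $L^\infty$ yields a functional that determines both the measure multipliers and the adjoint state. The only elliptic estimate required is an $L^\infty$-bound, which is proved in full. The argument works on Lipschitz domains. Continuity of the optimal state, which is part of the original setting, is needed only to write the slackness conditions as integrals. In a second part we solve explicitly the problem without constraints and control costs, for a $C^{1,1}$ domain and a target that is a $W^{2,n}$ subsolution.

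**Keywords:** Optimal control, supremum norm, state constraints, adjoint state, separation theorem

**AMS subject classification:** 49K20, 49K35, 35J25

## 1 Introduction

This note deals with the cost functional

$$J(u)=\|y_u-y_d\|_{L^\infty(\Omega)}+q(u),\qquad q(u)=\frac\kappa2\int_\Gamma u^2\,d\sigma .$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, $y_d\in C(\overline\Omega)$, and $\kappa\ge0$. The state $y_u\in H^1(\Omega)$ is the weak solution of

$$-\Delta y+y=0\quad\text{in }\Omega,\qquad \partial_\nu y=u\quad\text{on }\Gamma. \tag{1}$$

Given real numbers $u_1,u_2,y_1,y_2$, we put $U_{ad}=\{u\in L^\infty(\Gamma):u_1\le u\le u_2\}$ and study

$$(\mathcal P)\qquad\text{Minimize } J(u)\quad\text{subject to } u\in U_{ad},\quad y_1\le y_u\le y_2 .$$

Inequalities between functions are understood almost everywhere. With an upper bound $\delta\in\mathbb R$ for the norm as an additional unknown, the problem becomes

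$$(\mathcal P_d)\qquad\text{Minimize } \delta+q(u)\quad\text{subject to } u\in U_{ad},\quad |y_u-y_d|\le\delta,\quad y_1\le y_u\le y_2 .$$

The optimality system for $(\mathcal P_d)$ is due to Grund and Rösch [7, Theorem 6]. They take $\Gamma$ of class $C^{1,1}$ and pose the problem in $C(\overline\Omega)$. All states are then continuous, so their problem coincides with the one above; see Remark 1. For later work on supremum-norm problems we refer to Prüfert and Schiela [13] and to Clason, Ito and Kunisch [4].

The proof in [7] combines an abstract multiplier rule with Casas' theory [3] of the Neumann problem with measure data and with a Green formula from the same source. For nonsmooth coefficients see Alibert and Raymond [1]. The shortest established treatment of the adjoint equation that we know uses Stampacchia's transposition method [16]; a concise version for Dirichlet conditions is in Neitzel and Wachsmuth [12, Theorems 2.2 and 2.3]. There the multiplier is a measure, and it is applied to the solution of an auxiliary equation with an arbitrary right-hand side from the dual of a Sobolev space. All these auxiliary solutions must be continuous up to the boundary. An $L^\infty$-bound therefore has to be supplemented by Hölder or $W^{2,r}$ regularity theory.

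We avoid this by changing the order of the steps. The multiplier is found as a functional on $L^\infty(\Omega)$, and the adjoint state is defined from this functional, not from its restriction to $C(\overline\Omega)$. The auxiliary solutions then only have to be bounded. The adjoint equation and the Green formula are obtained by two substitutions in the identity that defines the adjoint state. Apart from the basic theorems on Sobolev spaces, the proof uses only the Hahn–Banach and Riesz theorems.

The individual tools are classical. The truncation method in Lemma 1 is Stampacchia's [16], and we finish it with a differential inequality as in Ladyzhenskaya and Ural'tseva [10, Chapter 2]. The separation step is the usual one from convex programming, see Luenberger [11, Chapter 8]. Finitely additive multipliers were used by Arada and Raymond [2] for parabolic Dirichlet control and by Rösch and Tröltzsch [14] for mixed constraints. Schiela [15] treats discontinuous states by a different method. Our contribution is to arrange these tools so that the regularity theory drops out.

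Section 2 contains the $L^\infty$-bound and Section 3 the optimality system. In Section 4 we also shorten the proof of the second result of Grund and Rösch [7, Theorem 7 and Corollary 1], on the unconstrained problem with $\kappa=0$.

## 2 Preliminary results

### 2.1 State and adjoint equation

Write

$$a(y,\varphi)=\int_\Omega(\nabla y\cdot\nabla\varphi+y\varphi)\,dx ,$$

and let $1<s<n/(n-1)$. Since $s<2$, every $F\in W^{1,s}(\Omega)^*$ restricts to a bounded functional on $H^1(\Omega)$. As $a$ is the scalar product of $H^1(\Omega)$, there is a unique $RF\in H^1(\Omega)$ with

$$a(RF,\varphi)=F(\varphi)\qquad\text{for all }\varphi\in H^1(\Omega).$$

**Lemma 1** *For $1<s<n/(n-1)$, the linear map $R$ is bounded from $W^{1,s}(\Omega)^*$ to $L^\infty(\Omega)$.*

**Proof.** Let $\|F\|\le1$ and $y=RF$. Constants $c$ depend only on $\Omega$ and $s$. For $k\ge0$ put

$$v=(y-k)^+,\qquad \alpha(k)=|\{y>k\}|,\qquad m(k)=\int_\Omega v\,dx=\int_k^\infty\alpha(\tau)\,d\tau .$$

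Both $v$ and $\nabla v$ vanish almost everywhere outside $\{y>k\}$. Hölder's inequality therefore gives

$$\|v\|_{H^1}^2\le a(y,v)=F(v)\le\|v\|_{W^{1,s}}\le c\,\alpha^{1/s-1/2}\|v\|_{H^1}.$$

Using Hölder's inequality again, and the embedding $W^{1,1}(\Omega)\subset L^{n/(n-1)}(\Omega)$, we get

$$m\le\alpha^{1/n}\|v\|_{L^{n/(n-1)}}\le c\,\alpha^{1/n}\|v\|_{W^{1,1}}\le c\,\alpha^{1/n+1/2}\|v\|_{H^1}\le c\,\alpha^{1/n+1/s}.$$

The assumption on $s$ means that $\theta=(1/n+1/s)^{-1}<1$. The function $m$ is Lipschitz and $m'=-\alpha$ almost everywhere, so $m^\theta\le-c\,m'$. Thus $(m^{1-\theta})'\le-(1-\theta)/c$ as long as $m>0$. Since $m(0)\le c|\Omega|^{1/\theta}$, the function $m$ vanishes at some level $C$ depending only on $\Omega$ and $s$. Hence $y\le C$. The same argument for $-F$ gives $y\ge-C$. □

For $u\in L^\infty(\Gamma)$, the trace theorem shows that $F_u(\varphi)=\int_\Gamma u\varphi\,d\sigma$ belongs to $W^{1,s}(\Omega)^*$. The weak form of (1) reads $y_u=RF_u$. In particular, the states are bounded.

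Next let $\mu$ be a Radon measure on $\overline\Omega$, with restrictions $\mu_\Omega$ to $\Omega$ and $\mu_\Gamma$ to $\Gamma$. The adjoint equation has the form

$$-\Delta p+p=\mu_\Omega\quad\text{in }\Omega,\qquad\partial_\nu p=\mu_\Gamma\quad\text{on }\Gamma. \tag{2}$$

**Definition 1** *We call $p$ a solution of (2) if $p\in W^{1,s}(\Omega)$ for all $s\in[1,n/(n-1))$ and*

$$a(\varphi,p)=\int_{\overline\Omega}\varphi\,d\mu\qquad\text{for all }\varphi\in W^{1,r}(\Omega),\ n<r<\infty. \tag{3}$$

Such a $p$ is a weak solution in the sense of [7, Definition 1]. For $\varphi\in W^{2,r}(\Omega)$, integration by parts turns the left-hand side of (3) into $\int_\Omega p(-\Delta\varphi+\varphi)\,dx+\int_\Gamma p\,\partial_\nu\varphi\,d\sigma$. So $p$ also satisfies the identity by which the adjoint state is selected in [7, Theorem 2].

**Remark 1** The formulation in [7] presupposes that $y_u\in C(\overline\Omega)$ for $\Gamma$ of class $C^{1,1}$ and $u\in L^t(\Gamma)$, $t\ge n$. This fact is not used in the proof of Theorem 1, but we recall the reason. We may assume $t<\infty$. Traces of $W^{1,s}$-functions lie in $L^{(n-1)s/(n-s)}(\Gamma)$, and this exponent exceeds $t/(t-1)$ when $s$ is close to $n/(n-1)$. Lemma 1 then gives $\|y_u\|_{L^\infty(\Omega)}\le C\|u\|_{L^t(\Gamma)}$. For Lipschitz $u$, the state lies in $W^{2,r}(\Omega)$ for every finite $r$ by Grisvard [6, Theorem 2.4.2.7], and is thus continuous. Lipschitz functions are dense in $L^t(\Gamma)$, so every state is a uniform limit of continuous functions.

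### 2.2 Regular solutions

In [7], a solution of $(\mathcal P_d)$ is called regular if the linearized state inequalities hold strictly on $\overline\Omega$ at some point of $U_{ad}\times\mathbb R$. These inequalities are affine, and $\delta$ may be taken as large as we please. Regularity is therefore the same as the Slater condition

$$y_1+\varepsilon\le y_{\hat u}\le y_2-\varepsilon\qquad\text{for some }\hat u\in U_{ad}\text{ and }\varepsilon>0. \tag{4}$$

## 3 Optimality system for $(\mathcal P_d)$

**Theorem 1** *Let $\Omega$ be a bounded Lipschitz domain, let $(\overline u,\overline\delta)$ solve $(\mathcal P_d)$, and assume (4). Then there are nonnegative Radon measures $\overline\mu_1,\dots,\overline\mu_4$ on $\overline\Omega$ and a function $\overline p$, belonging to $W^{1,s}(\Omega)$ for all $s\in[1,n/(n-1))$, with the following properties.*

- *The function $\overline p$ solves the adjoint equation (2) with $\mu=\overline\mu_1-\overline\mu_2+\overline\mu_3-\overline\mu_4$.*

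- *The variational inequality*
$$\int_\Gamma(\overline p+\kappa\overline u)(u-\overline u)\,d\sigma\ge0\qquad\text{for all }u\in U_{ad} \tag{5}$$
*holds.*

- *The measures are normalized by*
$$\int_{\overline\Omega}d(\overline\mu_1+\overline\mu_2)=1. \tag{6}$$

- *If $y_{\overline u}\in C(\overline\Omega)$, as is always the case in the setting of [7], then*
$$\begin{aligned}
\int_{\overline\Omega}(y_{\overline u}-\overline\delta-y_d)\,d\overline\mu_1&=0,&\qquad\int_{\overline\Omega}(y_{\overline u}-y_2)\,d\overline\mu_3&=0,\\
\int_{\overline\Omega}(-y_{\overline u}-\overline\delta+y_d)\,d\overline\mu_2&=0,&\int_{\overline\Omega}(y_1-y_{\overline u})\,d\overline\mu_4&=0.
\end{aligned} \tag{7}$$

**Proof.** *Separation.* For $u\in U_{ad}$ put $\delta(u)=\overline\delta+q(\overline u)-q(u)$, so that the pair $(u,\delta(u))$ has exactly the optimal cost. In $X=L^\infty(\Omega)^4$, ordered componentwise, define

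$$g(u)=\big(y_u-\delta(u)-y_d,\ \ -y_u-\delta(u)+y_d,\ \ y_u-y_2,\ \ y_1-y_u\big).$$

The map $g$ is convex and $g(\overline u)\le0$. Hence

$$M=\{z\in X: z\ge g(u)\text{ for some }u\in U_{ad}\}$$

is convex and contains every $z\ge0$. It does not meet the open convex set

$$N=\{z\in X:\operatorname{ess\,sup}z_i<0,\ i=1,\dots,4\}.$$

Indeed, if $g(u)\le-\eta$ with $\eta>0$, then $(u,\delta(u)-\eta)$ is feasible and has a smaller cost than $(\overline u,\overline\delta)$.

Since $0\in M\cap\overline N$, the Hahn–Banach theorem gives $\Lambda\in X^*$ with

$$\Lambda<0\ \text{ on }N,\qquad\Lambda\ge0\ \text{ on }M. \tag{8}$$

Write $\Lambda(z)=\sum_i\Lambda_i(z_i)$. By (8), each $\Lambda_i$ is a positive functional on $L^\infty(\Omega)$. The numbers $\Lambda_i(g_i(\overline u))$ are thus nonpositive, while their sum is nonnegative. So

$$\Lambda_i(g_i(\overline u))=0,\qquad i=1,\dots,4. \tag{9}$$

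Suppose that $\Lambda_1(1)+\Lambda_2(1)=0$. Positivity then forces $\Lambda_1=\Lambda_2=0$, and (4) and (8) give the contradiction

$$0\le\Lambda(g(\hat u))=\Lambda\big(-1,-1,g_3(\hat u),g_4(\hat u)\big)<0.$$

We may therefore scale $\Lambda$ so that

$$\Lambda_1(1)+\Lambda_2(1)=1. \tag{10}$$

*The measures.* By the Riesz theorem, the restriction of $\Lambda_i$ to $C(\overline\Omega)$ is a nonnegative Radon measure $\overline\mu_i$. Now (10) is (6). If $y_{\overline u}$ is continuous, then (9) is (7).

*The adjoint state.* Put $\ell=\Lambda_1-\Lambda_2+\Lambda_3-\Lambda_4\in L^\infty(\Omega)^*$, and let $1<s<n/(n-1)$. By Lemma 1, $F\mapsto\ell(RF)$ is a bounded functional on $W^{1,s}(\Omega)^*$. As $W^{1,s}(\Omega)$ is reflexive, there is $\overline p\in W^{1,s}(\Omega)$ with

$$F(\overline p)=\ell(RF)\qquad\text{for all }F\in W^{1,s}(\Omega)^*. \tag{11}$$

The functionals $F(\varphi)=\int_\Omega f\varphi\,dx$ with $f\in L^\infty(\Omega)$ are admissible for every $s$, and they determine $\overline p$. Hence $\overline p$ does not depend on $s$.

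Let $\varphi\in W^{1,r}(\Omega)\subset C(\overline\Omega)$ with $n<r<\infty$. Choose $s=r/(r-1)$ and $F=a(\varphi,\cdot)$ in (11). Then $RF=\varphi$, so

$$a(\varphi,\overline p)=\ell(\varphi)=\int_{\overline\Omega}\varphi\,d(\overline\mu_1-\overline\mu_2+\overline\mu_3-\overline\mu_4).$$

This is the adjoint equation.

*The variational inequality.* For $u\in U_{ad}$, the choice $F=F_u$ in (11) gives $\ell(y_u)=\int_\Gamma\overline p\,u\,d\sigma$. Together with (8), (9) and (10), this yields

$$\begin{aligned}
0\le\Lambda\big(g(u)-g(\overline u)\big)&=\ell(y_u-y_{\overline u})+q(u)-q(\overline u)\\
&=\int_\Gamma(\overline p+\kappa\overline u)(u-\overline u)\,d\sigma+q(u-\overline u).
\end{aligned}$$

Replace $u$ by $\overline u+\tau(u-\overline u)$ with $0<\tau\le1$, divide by $\tau$, and let $\tau\to0$. We obtain (5). □

## 4 A particular case

From now on, $\Gamma$ is of class $C^{1,1}$, and $y_d\in W^{2,n}(\Omega)\subset C(\overline\Omega)$ satisfies

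$$-\Delta y_d+y_d\le0\quad\text{in }\Omega. \tag{12}$$

For $n\le t<\infty$ we consider

$$(\mathcal P_1)\qquad\text{Minimize }\|y_u-y_d\|_{C(\overline\Omega)}\quad\text{over all }u\in L^t(\Gamma).$$

### 4.1 Auxiliary problem

Let $\mathcal H$ be the set of weak solutions $y\in H^1_{\rm loc}(\Omega)\cap C(\overline\Omega)$ of $-\Delta y+y=0$. As in [7], we first solve

$$(\mathcal P_{aux})\qquad\text{Minimize }\|y-y_d\|_{C(\overline\Omega)}\quad\text{over all }y\in\mathcal H .$$

In [7] the competitors are required to lie in $W^{2,n}_{\rm loc}(\Omega)$. Our minimizer lies in $W^{2,n}(\Omega)$, so it solves that problem as well.

**Lemma 2 (Comparison principle)** *If $z\in H^1_{\rm loc}(\Omega)\cap C(\overline\Omega)$ satisfies $-\Delta z+z\ge0$ weakly in $\Omega$ and $z\ge0$ on $\Gamma$, then $z\ge0$ in $\overline\Omega$.*

**Proof.** For $\eta>0$, the function $\varphi=(-z-\eta)^+$ has compact support in $\Omega$, and $0\le a(z,\varphi)\le-\eta\int_\Omega\varphi\,dx$. Hence $\varphi=0$, that is, $z\ge-\eta$. □

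For each $\psi\in W^{2,n}(\Omega)$, the equation $-\Delta y+y=0$ has a unique solution in $W^{2,n}(\Omega)$ with $y=\psi$ on $\Gamma$; see Gilbarg and Trudinger [5, Theorem 9.15]. Let $h$ be the solution for $\psi=y_d$, and $e$ the solution for $\psi=1$. Lemma 2 and (12) give

$$w:=h-y_d\ge0,\qquad 0\le e\le1 .$$

**Theorem 2** *Let $\Gamma$ be of class $C^{1,1}$ and let $y_d\in W^{2,n}(\Omega)$ satisfy (12). Put*

$$\overline\delta=\max_{\overline\Omega}\frac{w}{1+e},\qquad\overline y=h-\overline\delta e\in W^{2,n}(\Omega).$$

*Then $\overline y$ solves $(\mathcal P_{aux})$, the optimal value is $\overline\delta$, and $\overline y=y_d-\overline\delta$ on $\Gamma$.*

**Proof.** The boundary identity holds by construction. The difference $\overline y-y_d=w-\overline\delta e$ is at least $-\overline\delta$ because $w\ge0$ and $e\le1$. It is at most $\overline\delta$ by the definition of $\overline\delta$.

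Now let $y\in\mathcal H$ and $\delta=\|y-y_d\|_{C(\overline\Omega)}$. The inequality $y\ge h-\delta e$ holds on $\Gamma$, and hence in $\overline\Omega$ by Lemma 2. Thus $w-\delta e\le y-y_d\le\delta$, which means $\delta\ge\overline\delta$. □

**Remark 2** For the Laplacian one has $e=1$, and the formula becomes the familiar rule of lowering the Dirichlet solution by half its maximal distance from the target. For best uniform harmonic approximation see Hayman, Kershaw and Lyons [8] and Khavinson and Shapiro [9].

### 4.2 Result for $(\mathcal P_1)$

**Corollary 1** *Under the assumptions of Theorem 2, and for $n\le t<\infty$, the control $\overline u=\partial_\nu\overline y$ solves $(\mathcal P_1)$. Its state equals $y_d-\overline\delta$ on $\Gamma$.*

**Proof.** The components of $\nabla\overline y$ lie in $W^{1,n}(\Omega)$, so their traces lie in $L^t(\Gamma)$. Hence $\overline u\in L^t(\Gamma)$, and integration by parts gives $y_{\overline u}=\overline y$. By Remark 1 every state belongs to $\mathcal H$, so Theorem 2 applies. □
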